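# Improved and Asymptotically Tight Approximation Factors for Dense Subgraphs and Directed Cuts of Prescribed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX-$k$-DENSE-SUBGRAPH and MAX-$k$-DIRECTED-CUT for $k=\sigma n$ with $\sigma$ fixed. We give randomized polynomial-time algorithms whose factors exceed the classical bounds $\sigma$ and $1/2$, respectively, for every $\sigma$. At $\sigma=0.2$ they achieve $0.615$ and $0.728$, where Jäger and Srivastav (2005) record $0.2644$ and $0.5$. As $\sigma\to0$, the factors are
$$(2e-o(1))\,\sigma\ln\frac1\sigma\qquad\text{and}\qquad \frac12+\Big(\frac34-o(1)\Big)\Big(\frac{\sigma}{\pi}\ln\frac1\sigma\Big)^{1/3}.$$
Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both asymptotic expressions are optimal, including their constants.

**Keywords:** maximum graph partitioning, approximation factor, Lasserre hierarchy, small-set expansion

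## 1. Introduction

Let $G=(V,E)$ be a loopless directed graph on $n$ vertices, with non-negative edge weights of total $W$. Fix a rational $0<\sigma<1$ and let $k=\sigma n$. We seek a set $S$ of exactly $k$ vertices for one of two objectives.

- MAX-$k$-DENSE-SUBGRAPH (DS): maximize the weight of the edges inside $S$.
- MAX-$k$-DIRECTED-CUT (DC): maximize the weight of the edges from $S$ to $V\setminus S$.

Jäger and Srivastav (2005), building on Halperin and Zwick (2002) and Han et al. (2002), tabulated factors for these two problems and four others. The other four are special cases of MAX-2-LIN or MAX-2-SAT with a cardinality constraint. The method of Raghavendra and Tan (2012) raised their factors to about $0.858$ and $0.929$ for all $\sigma$. Austrin and Stanković (2019) proved matching Unique Games hardness for the cut and vertex cover problems at certain $\sigma$. We do not treat those four problems.

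For DS and DC much less is known. Austrin et al. (2016) refined the method for bisections, and Wu et al. (2015) treated the case $\sigma=1/2$ of all six problems. Their factor for DS and DC, which we quote from memory, is $0.8115$. Our concern is the unbalanced case. There DS has the general factor $\sigma$ (see Feige and Langberg, 2001). Ghoshal and Lee (2022) proved that the optimal factor has order $\sigma\ln(1/\sigma)$ under the Small-Set Expansion Hypothesis (SSEH), leaving a constant-factor gap. For DC with small $\sigma$, we know of no improvement on the factor $1/2$ of Ageev et al. (2001).

We improve the tables for both problems. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also determine the optimal factors asymptotically as $\sigma\to0$.

*Table 1. Approximation factors. "Prev." is the best value recorded by Jäger and Srivastav. For DC, $\sigma$ and $1-\sigma$ are equivalent.*

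| $\sigma$ | DS, prev. | DS, here | DC, prev. | DC, here |
|---|---|---|---|---|
| 0.02 | 0.02 | **0.166** | 0.5 | **0.517** |
| 0.06 | 0.0604 | **0.341** | 0.5 | **0.537** |
| 0.1 | 0.1123 | **0.446** | 0.5 | **0.615** |
| 0.2 | 0.2644 | **0.615** | 0.5 | **0.728** |
| 0.3 | 0.4061 | **0.724** | 0.5335 | **0.794** |
| 0.4 | 0.5305 | **0.805** | 0.6029 | **0.834** |
| 0.5 | 0.6223 | 0.860 | 0.6507 | 0.860 |
| 0.6 | 0.6753 | **0.870** | | |
| 0.7 | 0.7 | **0.880** | | |
| 0.8 | 0.8 | **0.906** | | |
| 0.9 | 0.9 | **0.937** | | |
| 0.98 | 0.98 | **0.982** | | |

Several tools are borrowed. Conditioning of Lasserre solutions is due to Barak et al. (2011) and Raghavendra and Tan (2012). Rounding with linear biases is due to Austrin et al. (2016). The logarithmic gain from high Gaussian thresholds appears in Kindler et al. (2016). Our reduction uses permuted tuples with erased coordinates, following Raghavendra et al. (2012) and Ghoshal and Lee (2022, 2023). We analyze it with a theorem of De et al. (2013).

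The new ingredients are closed-form estimates for linear biases, a concave bias for directed cuts, and a hardness analysis that keeps the leading constants as $\sigma\to0$.

## 2. The algorithm

Write $\bar p=1-p$, $s(p)=\sqrt{p\bar p}$ and $L=\ln(1/\sigma)$. A triple $(p,q,\rho)$ with $0<p,q<1$ is *admissible* if
$$w:=pq+\rho\,s(p)s(q)\quad\text{satisfies}\quad \max\{0,p+q-1\}\le w\le\min\{p,q\}.$$
This means that two bits with means $p,q$ and correlation $\rho$ exist. Both bits equal $1$ with probability $w$.

Let $\phi,\Phi$ be the standard normal density and distribution function. For $x=\Phi^{-1}(a)$ and $y=\Phi^{-1}(b)$, let $\Gamma_\rho(a,b)=\Pr[g_1\le x,\ g_2\le y]$, where $g_1,g_2$ are $\rho$-correlated standard normals. Put $C_\rho(a,b)=\Gamma_\rho(a,b)-ab$. We use the classical facts
$$C_\rho(a,b)=\int_0^\rho \frac{1}{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{x^2+y^2}{2(1+r)}-\frac{r(x-y)^2}{2(1-r^2)}\Big)\,dr, \tag{1}$$
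$$|C_\rho(a,b)|\le \frac{e^{-x^2/2}}{2\pi}\arcsin|\rho|,\qquad |C_\rho(a,b)|\le|\rho|\,s(a)s(b). \tag{2}$$
The last inequality holds because the maximal correlation of $g_1,g_2$ is $|\rho|$.

The following lemma is essentially that of Raghavendra and Tan (2012) and Austrin et al. (2016).

**Lemma 1.** *For fixed $\zeta>0$ and large $n$, one can sample in polynomial time numbers $p_i\in(0,1)$ and a correlation matrix $(\rho_{ij})$ with these properties:*

- *$\sum_i p_i=k$, and every $(p_i,p_j,\rho_{ij})$ is admissible;*
- *the objective, evaluated on these pair distributions, has expectation at least $\mathrm{OPT}-2\zeta W$;*
- *the average of $|\rho_{ij}|$ has expectation at most $\zeta$.*

**Proof:** Solve the Lasserre relaxation of degree $2T+4$ for $x\in\{0,1\}^n$ with $\sum x_i=k$. Choose a number uniformly from $\{0,\dots,T-1\}$. Condition on that many uniformly random variables, drawing each value from its current marginal. This preserves the constraint and the expected objective.

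Conditioning on $x_j$ lowers $\operatorname{Var}x_i$ in expectation by at least $\operatorname{Cov}(x_i,x_j)^2$. Hence the expected average squared covariance is at most $1/T$.

Now resample each variable independently with probability $\zeta$ from the Bernoulli$(\sigma)$ distribution. This costs at most $2\zeta W$. It makes every variance at least $\zeta\sigma\bar\sigma$ and does not enlarge the off-diagonal covariances. Take $T$ large. □

**Algorithm** *Threshold Partitioning*

*Parameters:* functions $\theta$ and $d$ on $(0,1)$. Unless stated otherwise, $d=0$.

1. *Relaxation.* Apply Lemma 1.
2. *Rounding.* Draw $g\sim N(0,(\rho_{ij}))$ and let $S'=\{i: g_i\le\Phi^{-1}(\theta(p_i))\}$.
3. *Thinning.* Remove each $i\in S'$ independently with probability $d(p_i)$. Call the result $S''$.
4. *Size adjusting.* Delete or insert uniformly random vertices until the size is $k$.

**Lemma 2.** *Let $\sigma'$ be the average of $\theta(p_i)(1-d(p_i))$. Up to an expected error per edge that vanishes as $\zeta\to0$ and $n\to\infty$, step 4 acts as follows. If $\sigma'\ge\sigma$, members of $S''$ stay independently with probability $\sigma/\sigma'$. If $\sigma'\le\sigma$, non-members stay out independently with probability $\bar\sigma/(1-\sigma')$.*

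**Proof:** Given $S''$, this description is correct for two vertices up to $O(1/n)$, with $|S''|/n$ in place of $\sigma'$. The probabilities are Lipschitz functions of $|S''|/n$. By (2), the variance of $|S''|/n$ is at most the average of $|\rho_{ij}|$ plus $O(1/n)$. □

A random $k$-set shows that $\mathrm{OPT}=\Omega_\sigma(W)$, so these additive errors are negligible. It therefore suffices to compare, edge by edge, the success probability of the algorithm with that of the relaxation.

## 3. Computation of the approximation factors

### 3.1. Main result

Call $\alpha$ *attainable* if, for every $\epsilon>0$, a randomized polynomial-time algorithm achieves expected value at least $(\alpha-\epsilon)\mathrm{OPT}$. Let $\alpha_{DS}(\sigma)$ and $\alpha_{DC}(\sigma)$ be the suprema of the attainable factors. Reversing all edges shows that $\alpha_{DC}(\sigma)=\alpha_{DC}(\bar\sigma)$.

**Theorem 3 (Main Theorem).**

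(a) *For every $\sigma$ we have $\alpha_{DS}(\sigma)>\sigma$ and $\alpha_{DC}(\sigma)>1/2$. The factors in Table 1 are attainable.*

(b) *As $\sigma\to0$,*
$$\alpha_{DS}(\sigma)\ge(2e-o(1))\,\sigma L,\qquad \alpha_{DC}(\sigma)\ge\tfrac12+\big(\tfrac34-o(1)\big)(\sigma L/\pi)^{1/3}.$$

(c) *If SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, both inequalities in (b) are asymptotic equalities.*

The algorithmic parts rest on two lemmas, proved in Section 4. The first concerns the linear bias $\theta(p)=\tau+cp$, where $0<\tau<1/2$ and $c=1-2\tau$. Let $\kappa>0$ satisfy
$$\phi\big(\Phi^{-1}(\theta(p))\big)^2\ge\kappa\,p\bar p\quad\text{for all }p. \tag{3}$$
Taking $p=1/2$ shows that $m:=\ln(2/(\pi\kappa))\ge0$. Put
$$\nu=\frac{\pi c^2\kappa}{4},\qquad A=0.895\kappa-0.02\nu-\frac{0.0064\,\nu^2}{\tau\bar\tau},\qquad B=(0.295+m)\kappa,$$
$$H_1(\rho)=\kappa\int_0^\rho\exp\Big(\frac{2mr}{1+r}-\frac{\pi r\ln^2\rho}{4(1-r^2)}\Big)dr,\qquad H_2(\rho)=A\rho+B\rho^2.$$

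**Lemma 4 (Main Lemma).** *Let $(p,q,\rho)$ be admissible. Put $a=\theta(p)$, $b=\theta(q)$, $s=s(p)s(q)$ and $Q=(\sqrt{p\bar q}-\sqrt{\bar pq})^2$.*

(a) *If $\rho\le0$, then $\Gamma_\rho(a,b)\ge cw$.*

(b) *If $\rho>0$, then $C_\rho(a,b)\ge H_1(\rho)\,s$.*

(c) *If $\rho>0$ and $c^2\le3/\pi$, then $C_\rho(a,b)+\tau\bar\tau Q\ge H_2(\rho)\,s$.*

The second lemma concerns DC and the concave bias $\theta(p)=p/(1+p)$. For an edge $(i,j)$ write
$$p=p_i,\quad q=p_j,\quad u=\bar q,\quad \rho=-\rho_{ij},\quad N=\rho\,s(p)s(q),\quad w=pu+N. \tag{4}$$
The triple $(p,u,\rho)$ is admissible, and $w$ is the value of the edge in the relaxation. With $a=\theta(p)$ and $b=\theta(q)$, put $D=(1+p)(1+q)$ and $C=-C_{-\rho}(a,b)$. Then
$$P:=\Pr[i\in S',\ j\notin S']=p/D+C.$$

**Lemma 5.** *Let $\chi(p)=\min\{p^{1/3}/3,\,1/21\}$.*

(a) *If $\rho\le0$, then $P\ge w/2$. If also $q\ge3/4$, then $P\ge5w/8$.*

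(b) *If $\rho\ge0$, then $C\ge 2ab\rho/\pi$ and $P\ge w/2+\chi(p)N$.*

### 3.2. Analyzing the linear bias

Put $\sigma_*=\min\{\sigma,\bar\sigma\}$ and $f=\sigma_*/\theta(\sigma_*)$. Here $\sigma'=\theta(\sigma)$. By Lemma 2, vertex $i$ ends in $S$ with probability $r(p_i)$, where $r=f\theta$ if $\sigma\le1/2$ and $r=\bar f+f\theta$ otherwise. Write $r(p)=r_0\bar p+r_1p$. Then $r_0\ge f\tau$ and $r_1\ge f\bar\tau$.

**Proposition 6.** *Let $H=H_1$, or let $H=H_2$ if $c^2\le 3/\pi$. Suppose that*
$$\alpha\le r_1^2-f^2\tau^2,\qquad \beta+f^2H(\rho)\ge\alpha\rho\quad(0<\rho\le1), \tag{5}$$
*where $\beta=2r_0\big(r_1+\sqrt{r_1^2-\alpha}\big)$. Then $\alpha$ is attainable for DS.*

*If $\alpha_0$ satisfies (5) for $\sigma=1/2$, then for every $\sigma\le1/2$,*
$$\alpha_{DS}(\sigma)\ge f^2\alpha_0,\qquad \alpha_{DC}(\sigma)\ge f^2\alpha_0+f\bar f\,\bar\tau. \tag{6}$$

**Proof:** Both ends of an edge lie in $S$ with probability $\Pi=r(p)r(q)+f^2C_\rho(a,b)$.

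Let $\rho\le0$, so that $w\le pq$. Expand $r(p)r(q)-f^2ab$ in the basis $pq,\ p\bar q,\ \bar pq,\ \bar p\bar q$. All coefficients are non-negative, and the first is $r_1^2-f^2\bar\tau^2$. Lemma 4(a) gives
$$\Pi\ge(r_1^2-f^2\bar\tau^2+f^2c)\,w=(r_1^2-f^2\tau^2)\,w\ge\alpha w.$$

Let $\rho>0$. By the AM–GM inequality,
$$r(p)r(q)-\alpha pq=(r_1^2-\alpha)pq+r_0^2\bar p\bar q+r_0r_1(2s+Q)\ge\beta s+f^2\tau\bar\tau Q.$$
Hence $\Pi-\alpha w\ge(\beta+f^2H(\rho)-\alpha\rho)s\ge0$.

For $\sigma=1/2$ we have $f=1$. So the argument shows that $\Gamma_\rho(\theta(p),\theta(q))\ge\alpha_0w$ for all admissible triples. For $\sigma\le1/2$ we have $\Pi=f^2\Gamma_\rho(a,b)$, which gives the first bound in (6).

In the notation (4), an edge enters the directed cut with probability $f^2\Gamma_\rho(\theta(p),\theta(u))+f\bar f\theta(p)$. Since $\theta(p)\ge\bar\tau p\ge\bar\tau w$, the second bound follows. □

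### 3.3. Analyzing the concave bias

For DC we also use the best of three sets:

- the output of the algorithm with $\theta(p)=p/(1+p)$ and a thinning satisfying $d(p)\le\bar p/2$;
- its output with $\theta(p)=p$ and independent $g_i$;
- a uniformly random $k$-set.

Let $P'=\Pr[i\in S'',\ j\notin S'']$ in the first run. Then
$$P'=(1-d(p))\big(a-(1-d(q))\Gamma_{-\rho}(a,b)\big)\ge(1-d(p))P. \tag{7}$$

**Proposition 7.** *Let $\eta,\eta',\gamma\ge0$. If every admissible triple satisfies*
$$P'\ge(\tfrac12-\gamma)w+\eta N-\eta'\sigma\bar\sigma, \tag{8}$$
*then*
$$\alpha_{DC}(\sigma)\ge\frac{1/2+\eta-\gamma}{1+\sigma/(2\bar\sigma)+\eta+\eta'}.$$

**Proof:** In the first run $\sigma/2\le\sigma'\le\sigma$. By Lemma 2, the three sets cut an edge with probabilities at least $P'/(1+\sigma/(2\bar\sigma))$, $pu=w-N$ and $\sigma\bar\sigma$, up to negligible errors. Average these with weights proportional to $1+\sigma/(2\bar\sigma)$, $\eta$ and $\eta'$. □

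## 4. Proofs of Lemmas 4 and 5

### 4.1. An auxiliary lemma

Let $\theta$ be linear. Put $x=\Phi^{-1}(\theta(p))$, $z=e^{-x^2}$ and $\ell(p)=\ln(p/\bar p)$. Condition (3) reads $z\ge2\pi\kappa p\bar p$.

**Lemma 8.**

(a) *We have $4p\bar p\le z^{1/2}$. If $c^2\le3/\pi$, then $4p\bar p\le z^{2/3}$.*

(b) *For $t>0$ and $U=2\Phi(t)-1$, condition (3) holds with*
$$c^2=U^2+2U\phi(t)/t,\qquad \kappa=2\phi(t)\big(tU+2\phi(t)\big).$$
*As $t\to\infty$, we have $\tau\to0$ and $\kappa\sim8\tau\ln(1/\tau)$.*

(c) *As functions of $\ell(p)$, both $\ell(\theta(p))$ and $x$ are odd and increasing. Their Lipschitz constants are at most $1$ and $c\sqrt{2\pi}/4$, respectively.*

**Proof:** Integrating the planar Gaussian density over a square in polar coordinates gives
$$\Psi(z):=(2\Phi(x)-1)^2=\frac4\pi\int_0^1\frac{1-z^{(1+v^2)/2}}{1+v^2}\,dv.$$
Also $4p\bar p=1-\Psi(z)/c^2$.

(a) Clearly $\Psi\ge1-z^{1/2}$. By Jensen's inequality,
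$$-\Psi'(z)=\frac2\pi\int_0^1z^{(v^2-1)/2}\,dv\ge\frac2\pi z^{-1/3}.$$
Since $\Psi(1)=0$, it follows that $\Psi\ge\frac3\pi(1-z^{2/3})$.

(b) The function $\Psi$ is strictly convex, and $\Psi(0)=1$. Its tangent at $e^{-t^2}$ is $c^2-Uz/(\pi t\phi(t))$. Thus $c<1$ and
$$4p\bar p\le \frac{Uz}{\pi t\phi(t)c^2}=\frac{2z}{\pi\kappa}.$$
The estimate $\Phi(-t)\sim\phi(t)/t$ gives $\tau\sim\phi(t)/(2t)$ and $\kappa\sim2t\phi(t)$.

(c) The derivatives are $cp\bar p/(\theta\bar\theta)\le1$ and $cp\bar p/\phi(x)$. Apply (a) to the latter. □

### 4.2. Lemma 4, part (a)

By (2), it suffices to show that $ab+\rho s(a)s(b)\ge cw$. Both sides are affine in $\rho$, so we check the two ends of its range.

At $\rho=0$ we have $ab\ge\bar\tau^2pq\ge cpq$.

The smallest admissible value is $\rho=-e^{-|\ell(p)+\ell(q)|/2}$, where $w=\max\{0,p+q-1\}$. Lemma 8(c) gives $|\ell(a)+\ell(b)|\le|\ell(p)+\ell(q)|$. So $(a,b,\rho)$ is admissible too, and
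$$ab+\rho s(a)s(b)\ge\max\{0,a+b-1\}=cw.\qquad □$$

### 4.3. Lemma 4, parts (b) and (c)

By continuity we may assume $\rho<1$. Put $\delta=|\ell(p)-\ell(q)|/2$. Admissibility gives $\delta\le\ln(1/\rho)$. Moreover,
$$Q=s(e^\delta+e^{-\delta}-2)\ge s\delta^2,\qquad (x-y)^2/2\le\pi c^2\delta^2/4,$$
where the second inequality is Lemma 8(c).

Geometric interpolation between (3) and Lemma 8(a) gives, for $0\le r\le1$,
$$z^{1/(1+r)}\ge2\pi\kappa\,e^{mh(r)}p\bar p.$$
Here $h(r)=2r/(1+r)$ is always allowed, and $h(r)=\min\{1,3r/(1+r)\}$ is allowed if $c^2\le3/\pi$. Inserting this into (1) for both vertices yields
$$\frac{C_\rho(a,b)}{s}\ge\kappa\int_0^\rho\exp\Big(mh(r)-\frac{\pi c^2\delta^2r}{4(1-r^2)}\Big)\frac{dr}{\sqrt{1-r^2}}.$$
The first choice of $h$ proves (b).

For the second choice, $h(r)/\sqrt{1-r^2}\ge2r$. Use $e^v\ge1+v$ and $(1-\rho^2)^{-1/2}-1\le\rho^2/(2(1-\rho^2))$ to obtain
$$\frac{C_\rho(a,b)+\tau\bar\tau Q}{s}\ge\kappa\arcsin\rho+\kappa m\rho^2-\delta^2\Big(\frac{\nu\rho^2}{2(1-\rho^2)}-\tau\bar\tau\Big).$$

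Put $v=\bar\rho/\rho$. Then $\delta^2\le\ln^2\rho\le\bar\rho^2/\rho$. So the subtracted term, if positive, is at most
$$\rho\Big(\frac{\nu v}{2(2+v)}-\tau\bar\tau v^2\Big)\le\rho\big(0.02\nu+0.16\nu v-\tau\bar\tau v^2\big)\le\rho\Big(0.02\nu+\frac{0.0064\nu^2}{\tau\bar\tau}\Big).$$
The first step uses the tangent of the concave function $v/(2(2+v))$ at $v=1/2$.

Finally, $\arcsin(\rho)/\rho$ is convex. Its tangent at $0.6$ gives $\arcsin\rho\ge0.895\rho+0.295\rho^2$. This proves (c). □

### 4.4. Lemma 5

(a) By (2), $P\ge(p+\rho\sqrt{pq})/D$. Again we check the ends of the range of $\rho$. At $\rho=0$, the ratio of this bound to $w$ is $1/((1+p)(1-q^2))$, which suffices for both claims.

Now take the smallest admissible $\rho$ and put $v=\sqrt{\bar p/u}$. If $p\le q$, then $w=0$ and the bound equals $p(1-1/v)/D\ge0$. If $p>q$, then $v<1$ and $w=p-q=u(1-v^2)$. The bound equals
$$\frac{p-qv}{D}=\frac wD\Big(1+\frac{q}{u(1+v)}\Big).$$
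For $q\ge3/4$ this is at least $5w/8$. In general it is at least $w/2$, because $q(q-uv)\ge-(uv)^2/4$ implies
$$2+\frac{2q}{u(1+v)}-D=\frac{2q(q-uv)}{u(1+v)}+uv^2(1+q)\ge0.$$

(b) For normals with correlation $-\rho\le 0$, the probability $\Pr[g_2\le y\mid g_1]$ is non-decreasing in $g_1$. Hence $\Gamma_{-\rho}(a,b)/(ab)$ is non-decreasing in $a$ and in $b$. At $a=b=1/2$ it equals $1-\frac2\pi\arcsin\rho$. Since $a,b\le1/2$, we obtain $C\ge2ab\rho/\pi$, and so
$$P\ge \frac pD\Big(1+\frac{2q\rho}{\pi}\Big).$$
This bound is affine in $\rho$, and $\rho=0$ was checked above. Take the largest admissible $\rho$.

*Case 1: $p\le u$.* Here $w=p$, $N=pq$, $\rho^2=pq/(\bar pu)$ and $D\le9/4$. By AM–GM,
$$2D(P-w/2)\ge N\big(p/\rho^2+4\rho/\pi-2p\big)\ge N(2.22\,p^{1/3}-2p).$$
With $v=p^{1/3}$, the concave function $(2.22v-2v^3)/4.5$ is at least $v/3$ on $[0,0.6]$. It is at least $1/21$ on $[0.6,1]$.

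*Case 2: $p>u$.* Here $w=u$, $N=\bar pu\le q$, $pq\rho=N/\rho\ge N$ and $D>2$. Therefore
$$2D(P-w/2)\ge(4/\pi-1)N+q(D-2)\ge N(0.27+D-2)\ge2DN/21.\qquad □$$

## 5. Choice of the parameters

### 5.1. The explicit factors

We take $\tau,\kappa$ from Lemma 8(b) and use $H=H_2$. For $\sigma=1/2$, condition (5) follows from
$$\alpha_0\le c,\qquad \alpha_0\le A+2\sqrt{\beta B},\qquad\text{where }\beta=2\tau\Big(\bar\tau+\sqrt{\bar\tau^2-\alpha_0}\Big).$$
Every row of Table 2 satisfies these inequalities and $c^2\le3/\pi$.

*Table 2. Parameters for the linear bias. The entries for $A$, $B$ and $A+2\sqrt{\beta B}$ are rounded down.*

| $t$ | $\tau$ | $\kappa$ | $A$ | $B$ | $\alpha_0$ | $A+2\sqrt{\beta B}$ |
|---|---|---|---|---|---|---|
| 0.8 | 0.06714 | 0.60280 | 0.5195 | 0.2107 | 0.860 | 0.8615 |
| 1.0 | 0.05378 | 0.56458 | 0.4825 | 0.2343 | 0.830 | 0.8305 |
| 1.2 | 0.04124 | 0.50962 | 0.4309 | 0.2637 | 0.772 | 0.7726 |
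| 1.4 | 0.03032 | 0.44120 | 0.3684 | 0.2919 | 0.690 | 0.6909 |
| 1.6 | 0.02139 | 0.36526 | 0.3005 | 0.3106 | 0.590 | 0.5907 |
| 1.8 | 0.01449 | 0.28873 | 0.2336 | 0.3134 | 0.480 | 0.4811 |

For $\sigma\le1/2$ insert $f=\sigma/(\sigma+\tau(1-2\sigma))$ into (6).

- For DS at $\sigma=0.02,\ 0.06,\ 0.1,\ 0.2$, use $t=1.8,\ 1.6,\ 1.4,\ 1.0$.
- For DC at $\sigma=0.06,\ 0.1,\ 0.2$, use $t=1.4,\ 1.2,\ 1.0$.
- For both problems at $\sigma=0.3,\ 0.4,\ 0.5$, use $t=0.8$.

For $\sigma>1/2$ we check (5) directly, with $r_0=1-f\bar\tau$, $r_1=1-f\tau$ and $r_1^2-f^2\tau^2=1-2f\tau$.

*Table 3. Verification for DS with $\sigma>1/2$. The last three columns are rounded down.*

| $\sigma$ | $t$ | $\alpha$ | $1-2f\tau$ | $\beta$ | $\min_{0<\rho\le1}(\beta/\rho+f^2A+f^2B\rho)$ |
|---|---|---|---|---|---|
| 0.6 | 0.8 | 0.870 | 0.87008 | 0.194 | 0.878 |
| 0.7 | 1.0 | 0.880 | 0.899 | 0.257 | 0.881 |
| 0.8 | 1.0 | 0.906 | 0.907 | 0.375 | 0.9067 |
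| 0.9 | 1.2 | 0.937 | 0.9379 | 0.565 | 0.958 |
| 0.98 | 1.8 | 0.982 | 0.9829 | 0.856 | 1.046 |

**DC for every $\sigma$.** With $t=1.4$, the bound (6) increases with $\sigma$. It is therefore at least $0.537$ on $[0.06,0.5]$.

For $\sigma\le0.06$ apply Proposition 7 with $d=\gamma=0$, $\eta=\chi(\sigma)$ and $\eta'=3\eta^4/(\sigma\bar\sigma)$. Inequality (8) follows from Lemma 5, because $N\le p$ and
$$\max_p\, p(\eta-p^{1/3}/3)<3\eta^4.$$
The factor exceeds $1/2$, since $\eta'\le0.12\eta$ and $\sigma/(2\bar\sigma)\le0.7\eta$. At $\sigma=0.02$ it exceeds $0.517$.

**DS for every $\sigma$.** For $0\le r\le\rho<1$ we have
$$\frac{r\ln^2\rho}{1-r^2}\le\frac{\rho\ln^2\rho}{1-\rho^2}\le1. \tag{9}$$
Hence $H_1(\rho)\ge\kappa\rho/3$.

Take $\tau=\sigma_*/(1+2\sigma_*)$ and $\kappa=4\phi(\Phi^{-1}(\tau))^2$, which satisfies (3). Then $r_0=\sigma/2$ and $r_1=(1+\sigma)/2$. For $\alpha=\sigma$ we get $\beta=\sigma$, so the second condition in (5) holds with uniform slack.

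The first condition is strict if $\sigma<1/2$. If $\sigma\ge1/2$, it is an equality and becomes strict when $\tau$ is slightly decreased. By continuity, some $\alpha>\sigma$ satisfies (5). This proves Theorem 3(a).

### 5.2. MAX-$k$-DENSE-SUBGRAPH for small $\sigma$

Choose $\tau=\sigma$ and take $\kappa$ from Lemma 8(b). Let $\alpha=c_0\sigma L$ with a constant $c_0<2e$. Then
$$f\to1/2,\qquad r_1=1/2,\qquad\beta\sim\sigma,\qquad f^2\kappa\sim2\sigma L,\qquad m\sim L.$$
The first condition in (5) holds for small $\sigma$.

If $\rho\le12/L$, the exponent in $H_1$ is $2Lr+o(1)$, uniformly. Therefore
$$\beta+f^2H_1(\rho)\ge(1-o(1))\,\sigma e^{2L\rho}\ge(1-o(1))\,2e\,\sigma L\rho.$$

If $\rho>12/L$, then by (9) the exponent is at least $3$ for $r\in[\rho/2,\rho]$. So $f^2H_1(\rho)\ge(1-o(1))e^3\sigma L\rho$. Thus (5) holds for all sufficiently small $\sigma$.

### 5.3. MAX-$k$-DIRECTED-CUT for small $\sigma$

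Put $\varepsilon=(\sigma L/\pi)^{1/3}$, $\eta=2\varepsilon$ and $\eta'=\varepsilon/(2\bar\sigma)$. Let $d(p)=\bar p/2$ if $\bar p\le8\varepsilon$, and $d(p)=0$ otherwise. We show, uniformly over admissible triples, that
$$P'\ge(\tfrac12-o(\varepsilon))w+2\varepsilon N-\varepsilon\sigma/2. \tag{10}$$
Proposition 7 then gives the factor
$$\frac{1/2+2\varepsilon-o(\varepsilon)}{1+5\varepsilon/2+o(\varepsilon)}=\frac12+\frac34\varepsilon-o(\varepsilon).$$

*Case 1: $\bar p>8\varepsilon$.* Here $P'\ge P$. Lemma 5 gives (10) if $\rho\le0$, if $p\ge216\varepsilon^3$, or if $p\le\sigma/4$.

So let $\rho>0$ and $\sigma/4<p<216\varepsilon^3$. Since $N\le w$, it suffices to prove
$$P'+\varepsilon\sigma/2\ge(\tfrac12+2\varepsilon-o(\varepsilon))w.$$
Write $b'=(1-d(q))b\le1/2$. By (7),
$$P'=a(1-b')+(1-d(q))C,\qquad a=(1-o(\varepsilon))p.$$
The first term of $P'$ suffices if $w\le(1-5\varepsilon)p$. It also suffices if $u>8\varepsilon$, because then $1-b'=1/(2-u)\ge1/2+2\varepsilon$.

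In the remaining case, $1-b'=(1+u)/2$ and $N\ge(1-13\varepsilon)p$. Hence $\rho\ge(1-o(1))\sqrt{p/u}$. The thresholds satisfy $x^2\sim2L$, $\phi(x)\sim p\sqrt{2L}$ and $y=O(\varepsilon)$. For $|r|\le\varepsilon$, the integrand in (1) is therefore $(1+o(1))\phi(x)\phi(0)$. This gives
$$C\ge(1-o(1))\,p\sqrt{L/\pi}\,\min\{\rho,\varepsilon\}.$$
If $\rho\ge\varepsilon$, then $C\ge3\varepsilon p$ and we are done. Otherwise, two applications of AM–GM give
$$\begin{aligned}\frac{P'+\varepsilon\sigma/2}{p}-\frac12+o(\varepsilon)&\ge(1-o(1))\Big(\frac u2+\sqrt{\frac{pL}{\pi u}}+\frac{\varepsilon\sigma}{2p}\Big)\\&\ge(1-o(1))\frac\varepsilon2\Big(3\Big(\frac p\sigma\Big)^{1/3}+\frac\sigma p\Big)\ge(1-o(1))\,2\varepsilon.\end{aligned}$$
Since $w\le p$, this settles Case 1.

*Case 2: $\bar p\le8\varepsilon$.* Now $P'\ge(1+p)P/2$. If $N>0$, then $N\le\bar pu=O(\varepsilon)w$. So it suffices to show that $(1+p)P\ge(1-o(\varepsilon))w$.

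Suppose $q\ge3/4$. Then $P\ge5w/8$. For $\rho\le0$ this is Lemma 5(a), and for $\rho>0$ it follows from $P\ge p/4$ and $w\le1/4$. This bound is enough.

Suppose $q<3/4$. Then $w\ge p-q\ge1/5$, so we need only that
$$(1+p)P-w=\frac{pq^2}{1+q}+(1+p)C-N \tag{11}$$
is at least $-o(\varepsilon)$.

If $\rho\le0$, then $|N|\le\bar pq$, so $|\rho|=O(\sqrt{\varepsilon q})$. By (2) and $\phi(y)=O(q^{3/4})$, expression (11) is at least
$$q^2/2-O(\sqrt\varepsilon\,q^{5/4})\ge-O(\varepsilon^{4/3}).$$

If $\rho>0$, fix $\xi>0$. When $N\le\xi\varepsilon$, expression (11) is at least $-\xi\varepsilon$. Otherwise use $\rho\ge N/\sqrt{8\varepsilon q}$:

- If $q\ge72\varepsilon$, Lemma 5(b) gives $(1+p)C\ge q\rho/3\ge N$.
- If $q<72\varepsilon$, then $\rho\ge\xi/24$ and $y\to-\infty$. Since $a\le1/2$, we have $\Gamma_{-\rho}(a,b)\le b\,\Phi(\rho y)=o(\varepsilon)$. Hence $(1+p)P=p-o(\varepsilon)\ge w-o(\varepsilon)$.

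As $\xi$ is arbitrary, (10) follows. This completes the proof of Theorem 3(b).

## 6. Matching upper bounds

Throughout this section we assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The auxiliary notation is local to the section.

### 6.1. The construction

Identify a regular weighted graph with its symmetric stochastic matrix $M$, on a vertex set $U$ with the uniform measure. SSEH (Raghavendra and Steurer, 2010) states that for each $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish.

- YES: some set $T$ of measure $\delta$ has $\langle1_T,M1_T\rangle\ge(1-\eta)\delta$.
- NO: every set $T$ of measure $\delta$ has $\langle1_T,M1_T\rangle\le\eta\delta$.

We have $\delta\le\eta$. Otherwise a random set would show that no large NO instances exist.

Fix $\lambda,\gamma>0$ and rationals $\mu_1,\mu_2\in(0,1]$ with $\rho:=\sqrt{\mu_1\mu_2}<1$. Put $R=\lceil\lambda/\delta\rceil$ and $R'=\lceil\gamma R\rceil$. Add a symbol $\bot$ to $U$, fixed by $M$. Let $\mathcal D_j$ be the law that is uniform on $U$ with probability $\mu_j$ and equals $\bot$ otherwise.

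Sample tuples $X,Y$ of length $R+R'$ as follows.

1. For each $l\le R$, choose $c_l\in U$ uniformly. Let $X_l^0=c_l$ with probability $\mu_1$ and, independently, $Y_l^0=c_l$ with probability $\mu_2$. Otherwise use $\bot$.
2. Move every coordinate by an independent step of $M$.
3. Append $R'$ independent coordinates to each tuple, from $\mathcal D_1$ and $\mathcal D_2$, respectively.
4. Permute the two tuples independently and uniformly.

The marginals of $X$ and $Y$ are product measures.

**Lemma 9.** *The following hold as $\eta\to0$, uniformly over large instances.*

(a) *In the YES case, the probabilities that $X$, $Y$, and both tuples avoid $T$ tend respectively to*
$$e^{-\lambda(1+\gamma)\mu_1},\qquad e^{-\lambda(1+\gamma)\mu_2},\qquad e^{-\lambda((1+\gamma)(\mu_1+\mu_2)-\mu_1\mu_2)}.$$

(b) *In the NO case, all $[0,1]$-valued functions $f,g$ satisfy*
$$\mathbb E f(X)g(Y)\le\Gamma_\rho(\mathbb Ef,\mathbb Eg)+o(1).$$

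We use Theorem 3.4 of De et al. (2013), which says the following. Let $(X_l^0,Y_l^0)$ be i.i.d. pairs with maximal correlation at most $\rho\in(0,1)$. Let $F,F'$ take values in $[\zeta,1-\zeta]$. Then
$$\mathbb E\,\Gamma_\rho\big(F(X^0),F'(Y^0)\big)\le\Gamma_\rho(\mathbb EF,\mathbb EF')+O_{\rho,\zeta}\big(\Delta(F)+\Delta(F')\big). \tag{12}$$
Here $\Delta(F)$ is the sum of the third absolute moments of the increments of the Doob martingale of $F$.

**Proof of Lemma 9:** (a) Before step 4, consider the two coordinates with a given index $l\le R$. At least one lies in $T$ with probability
$$\delta(\mu_1+\mu_2)-\mu_1\mu_2\|M1_T\|_2^2.$$
Also $(1-\eta)^2\delta\le\|M1_T\|_2^2\le\delta$. The limits follow by independence.

(b) *Step 1.* Fix $K\ge1$. We claim that every $h:U\to[-1,1]$ with $\|h\|_2^2\le K\delta$ satisfies $\|Mh\|_3^3=o(\delta)$.

For $0<\xi<1$ put $K'=K/\xi^2$. The sets $T_1=\{|h|>\xi\}$ and $T_2=\{|Mh|>2\xi\}$ have measure at most $K'\delta$. Split each into at most $4K'$ parts of measure at most $\delta/2$. Any two parts lie in a common set of measure $\delta$, so
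$$\langle1_{T_2},M1_{T_1}\rangle\le16K'^2\eta\delta.$$
On $T_2$ we have $M1_{T_1}\ge\xi$. Therefore
$$\|Mh\|_3^3\le(2\xi K+16K'^2\eta/\xi)\,\delta.$$
Let $\eta\to0$, and then $\xi\to0$.

*Step 2.* By step 4 of the construction, we may assume that $f,g$ are symmetric and omit the permutations. At a cost of $O(\zeta)$, we may also assume that their values lie in $[\zeta,1-\zeta]$. Put $F=\mathbb E[f(X)\mid X^0]$ and $F'=\mathbb E[g(Y)\mid Y^0]$.

For $l\le R$ and a prefix $x$ of length $l-1$, define
$$h_x(v)=\mathbb E[f\mid X_{<l}=x,\ X_l=v]-\mathbb E[f\mid X_{<l}=x].$$
After $x$ is fixed, $f$ is symmetric in more than $R'$ independent coordinates. Its centered projections onto these coordinates are orthogonal copies of $h_x$. Bessel's inequality gives
$$\mathbb E_{\mathcal D_1}h_x^2\le1/R'=O(\delta)\qquad\text{for every }x.$$

By Step 1, $\mathbb E_{\mathcal D_1}|Mh_x|^3=o(\delta)$; the symbol $\bot$ contributes only $O(\delta^{3/2})$. The $l$-th martingale increment of $F$ is an average of the functions $(Mh_x)(X_l^0)$, with weights determined by $X^0_{<l}$. By convexity, $\Delta(F)\le R\cdot o(\delta)=o(1)$. The same holds for $F'$.

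*Step 3.* For centered functions $h,h'$ we have
$$\mathbb E\,h(X_l^0)h'(Y_l^0)=\mu_1\mu_2\operatorname{Cov}_U(h,h').$$
Moreover $\mathbb Eh^2\ge\mu_1\operatorname{Var}_Uh$ and $\mathbb Eh'^2\ge\mu_2\operatorname{Var}_Uh'$. So the maximal correlation is at most $\rho$.

Now apply (12), using $\mathbb Ef(X)g(Y)=\mathbb EFF'$ and $FF'\le\Gamma_\rho(F,F')$. Finally let $\zeta\to0$. □

### 6.2. The final bounds

**Proposition 10.** *For every $\sigma$ and $0<\rho<1$, with $x=\Phi^{-1}(\sigma)$,*
$$\alpha_{DS}(\sigma)\le\frac{\Gamma_\rho(\sigma,\sigma)}{2\sigma-1+\bar\sigma^{\,2-\rho}},\qquad \alpha_{DC}(\sigma)\le\frac{1+e^{-x^2/2}\arcsin(\rho)/(2\pi\sigma)}{1+\bar\sigma^{\,1/\rho^2}}.$$

**Proof:** By continuity we may take $\rho$ rational. Represent every tuple by many vertices, in number proportional to its probability. Spread the weight of each pair of tuples evenly over the copies. The graph has polynomial size, and its loops have negligible weight and are dropped. Vertex sets correspond to $[0,1]$-valued functions on tuples.

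Below, $o(1)$ refers to letting $\eta\to0$ and then $\gamma\to0$. All vertices on one side have equal weighted degree. Correcting a relative size by $o(1)$ therefore changes the objective by $o(1)$.

*DS.* Take $\mu_1=\mu_2=\rho$ and $\lambda\rho=\ln(1/\bar\sigma)$. Use one vertex set, with edges weighted by the law of $(X,Y)$. In the YES case, the tuples meeting $T$ have measure $\sigma+o(1)$ and induce weight $2\sigma-1+\bar\sigma^{2-\rho}-o(1)$. In the NO case, every feasible set induces at most $\Gamma_\rho(\sigma,\sigma)+o(1)$.

*DC.* Take $\mu_1=\rho^2$, $\mu_2=1$ and $\lambda\rho^2=\ln(1/\bar\sigma)$. Use a left side for $X$, a right side for $Y$, and one sink. Duplicate the left side until it contains a $1-o(1)$ fraction of the vertices. Add edges $X\to Y$ of total weight $1/\sigma$, and edges from $Y$ to the sink of total weight $1$.

In the YES case, select the left tuples that meet $T$ and the right tuples that avoid $T$. The value is $1+e^{-\lambda}-o(1)$.

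In the NO case, a feasible set contains a $\sigma+o(1)$ fraction of the left side. If it omits a fraction $b$ of the right side, its value is at most
$$\Gamma_\rho(\sigma,b)/\sigma+1-b+o(1)=1+C_\rho(\sigma,b)/\sigma+o(1).$$
Apply (2). In either problem, a better attainable factor would distinguish the two cases in randomized polynomial time. □

**Proof of Theorem 3(c):** As $\sigma\to0$, we have $x^2\sim2L$ and $\phi(x)\sim\sigma\sqrt{2L}$.

For DS take $\rho=1/(2L)$. By (1),
$$\Gamma_\rho(\sigma,\sigma)=\sigma^2+(1+o(1))\,2L\sigma^2\int_0^\rho e^{2Lr}\,dr\sim e\sigma^2.$$
The denominator is $\sigma^2+\bar\sigma^2(\bar\sigma^{-\rho}-1)\ge\bar\sigma^2\rho\sigma$. The ratio is thus at most $(2e+o(1))\sigma L$.

For DC take $\rho^2=\sigma/\varepsilon$, where $\varepsilon=(\sigma L/\pi)^{1/3}$. The numerator is
$$1+(1+o(1))\rho\sqrt{L/\pi}=1+\varepsilon+o(\varepsilon),$$
and the denominator is $2-\varepsilon+o(\varepsilon)$. The ratio is $\frac12+\frac34\varepsilon+o(\varepsilon)$. □

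## 7. Questions and open problems

- For fixed $\sigma$, Table 1 and Proposition 10 do not meet. What are the exact thresholds?
- Can the upper bounds be proved without SSEH?
- What are the sharp asymptotics for MAX-$k$-UNCUT and MAX-$k$-DIRECTED-UNCUT?
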